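\documentclass[preprint,a4paper,nopreprintline]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}
\title{Exact controllability to free trajectories of a parabolic--elliptic
chemotaxis system with analytic drift by one Neumann control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $w_t=w_{xx}+f(u)w_x$, coupled to $u_{xx}-u=w$, on a
bounded interval. One Neumann control acts on $w$ at one endpoint, and no
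control acts on $u$. For every real analytic $f$, we prove exact
controllability to every uncontrolled trajectory, locally in any positive
time and globally in a time that depends on the data. If the analytic
function $f$ is bounded, or is a polynomial of odd degree, the global result
holds in any positive time. This covers the Leray regularization of the
viscous Burgers equation with Neumann conditions. The local theorem includes
a linear bound on the control, and we show that this statement fails for
some $f$ of class $C^1$. The main tool is an observability theorem for
parabolic equations with nonlocal terms that are analytic in time. We prove
it by following the adjoint state in imaginary time, where it solves a
Schr\"odinger equation.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Fix a length $L>0$ and a time $T>0$. This paper concerns the control system
\begin{equation}\label{sys}
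\begin{cases}
w_t=w_{xx}+f(u)w_x,&(t,x)\in Q:=(0,T)\times(0,L),\\
0=u_{xx}-u-w,&(t,x)\in Q,\\
w_x(t,0)=g(t),\qquad w_x(t,L)=0,&t\in(0,T),\\
u_x(t,0)=u_x(t,L)=0,&t\in(0,T),\\
w(0,x)=w_0(x),&x\in(0,L).
\end{cases}
\end{equation}
The function $f:\mathbb R\to\mathbb R$ is at least locally Lipschitz, and
the states may take either sign. Let $G$ be the inverse of
$I-\partial_{xx}$ with Neumann conditions, so that $u=-Gw$. The choice
$f(u)=u$ gives
$$
w_t+(Gw)w_x=w_{xx},
$$
the Leray regularization of the viscous Burgers equation, also called the
Burgers-$\alpha$ model.

Bapu \cite{Bapu} proved that \eqref{sys} is locally controllable to zero
and to the other constant states, and globally null controllable when $f$
is bounded. Controllability to nonconstant trajectories is left open in
\cite[Section 5.4]{Bapu}. The linearization about such a trajectory
$(\bar w,\bar u)$ is
\begin{equation}\label{lin}
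\begin{cases}
y_t=y_{xx}+By_x-\beta\,Gy,\\
y_x(t,0)=g(t),\qquad y_x(t,L)=0,
\end{cases}
\qquad B=f(\bar u),\quad \beta=f'(\bar u)\bar w_x .
\end{equation}
The term $\beta\,Gy$ is absent at constant states, and it obstructs the
usual methods. It couples points where a Carleman weight has very different
sizes. It depends on time, so there is no expansion in eigenfunctions.
Enlarging the interval does not help directly, because that changes $G$.

\subsection{Weak solutions and the main theorems}

We use the solution class of \cite{Bapu}. Put
$V^1(Q)=L^2(0,T;H^1(0,L))\cap H^1(0,T;(H^1(0,L))^*)$.

\begin{definition}
Given $w_0\in L^\infty(0,L)$ and $g\in L^\infty(0,T)$, a solution of
\eqref{sys} is a function $w\in V^1(Q)\cap L^\infty(Q)$ with $w(0)=w_0$
such that, for every $\eta\in H^1(0,L)$ and a.e.\ $t$,
$$
\langle w_t,\eta\rangle+\int_0^L\big(w_x\eta_x-f(-Gw)w_x\eta\big)\,dx
+g(t)\eta(0)=0 .
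$$
A \emph{free trajectory} is a solution with $g=0$.
\end{definition}

Solutions are unique \cite[Proposition 4.1]{Bapu}, and free trajectories
exist for all $t\geq0$. The equality $w(T)=\bar w(T)$ implies
$u(T)=\bar u(T)$, so we mention only the first component.

\begin{theorem}\label{thm:local}
Let $f$ be real analytic on $\mathbb R$, let $\bar w$ be a free trajectory
and let $T>0$. There are $\delta,C>0$ with the following property. If
$w_0\in L^\infty(0,L)$ and $\|w_0-\bar w(0)\|_{L^2}\leq\delta$, then there
is a control satisfying
\begin{equation}\label{linbound}
\|g\|_{L^\infty(0,T)}\leq C\|w_0-\bar w(0)\|_{L^2(0,L)}
\end{equation}
for which \eqref{sys} has a solution with $w(T)=\bar w(T)$.
\end{theorem}

No smallness or genericity of the trajectory is required. The next theorem
also removes the restriction on the initial datum.

\begin{theorem}\label{thm:global}
Let $f$ be real analytic on $\mathbb R$, let $\bar w$ be a free trajectory
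and let $w_0\in L^\infty(0,L)$.
\begin{enumerate}
\item[(i)] There is $T_0=T_0(f,L,w_0,\bar w)$ such that, for every
$T\geq T_0$, some $g\in L^\infty(0,T)$ gives a solution of \eqref{sys} with
$w(T)=\bar w(T)$.
\item[(ii)] If in addition $f$ is bounded, or $f$ is a polynomial of odd
degree, such a control exists for every $T>0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:local} does not extend to the locally Lipschitz functions
allowed in \cite{Bapu}.

\begin{theorem}\label{thm:counter}
There are a bounded function $f\in C^1(\mathbb R)$, a time $T>0$ and a free
trajectory $\bar w$ with smooth initial datum such that \eqref{lin} is
neither null controllable nor approximately controllable on $(0,T)$. For
these data the conclusion of Theorem~\ref{thm:local}, including
\eqref{linbound}, is false for all $\delta,C>0$.
\end{theorem}

\subsection{Related work}

Parabolic--elliptic systems with distributed controls were treated by
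Fern\'andez-Cara, Limaco and de Menezes \cite{FLM} and, for chemotaxis, by
Guo and Zhang \cite{GZ}, using Carleman estimates. For the heat equation
with an integral term, Fern\'andez-Cara, L\"u and Zuazua \cite{FLZ} used
compactness and uniqueness for kernels that are independent of time and
satisfy an analyticity condition in space. Micu and Takahashi \cite{MT}
used spectral analysis to reach stationary states of a Burgers equation
with nonlocal viscosity. Biccari and Hern\'andez-Santamar\'ia \cite{BH}
allowed time dependent kernels under an exponential decay condition in time.
Olive \cite{Olive} recently developed a general compactness--uniqueness
method for null controllability. Our linear result,
Theorem~\ref{thm:abstract}, allows any bounded perturbation that is analytic
in time, provided the unperturbed Schr\"odinger group satisfies an
observability condition. It reduces observability to unique continuation,
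and shows that unique continuation need only be checked at one time or in
a limit at infinity.

Araruna, Fern\'andez-Cara and Souza \cite{AFS1} proved local null
controllability of the Burgers-$\alpha$ model and raised the global
question. Ara\'ujo, Fern\'andez-Cara and Souza \cite{AFS2} reached constant
states from large data, using boundary controls together with a spatially
constant force. They list global controllability to trajectories as open.
Both papers use Dirichlet conditions, so Theorem~\ref{thm:global}(ii)
answers the Neumann counterpart of these questions. For the Burgers
equation itself the corresponding statement is false, even with two
boundary controls, by a theorem of Guerrero and Imanuvilov \cite{GI}. For
the cubic heat equation it was recently proved by L\"u and Wang \cite{LW}.

Several of our steps use known ideas. The transfer of controllability from
conservative to parabolic equations goes back to Russell \cite{Russell}.
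Propagation of smallness for analytic functions and telescoping sums are
used as in \cite{Miller,AEWZ,WZ}, and the Dirichlet quotient as in
\cite{BT}. The nonlinear iteration is that of Alabau-Boussouira, Cannarsa
and Urbani \cite{ACU}; see also \cite{Marbach2}. Motion along steady states
appears in \cite{CT}. The use of a strong auxiliary flow follows Coron's
return method \cite{Coron}, and the dissipation of a boundary layer left by
such a flow was studied by Marbach \cite{Marbach1}.

\subsection{Outline of the proof}

For analytic $f$, the adjoint of \eqref{lin} extends to complex times. On
vertical segments it is a Schr\"odinger equation, and Ingham's inequality
makes the observation operator semi-Fredholm. This operator is holomorphic
in the base point of the segment, while the dimension of its kernel is
invariant under vertical translation. Hence it is injective everywhere or
nowhere. It is injective for large times, because $\bar w$ tends to a
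constant. Propagation of smallness then moves the observation back to real
times.

For the global result with polynomial $f$, we first inject a large positive
mass. It generates a fast flow to the right, which carries a prescribed
profile into the interval. We then create a negative boundary layer. Since
$G$ is nonlocal, this layer reverses the flow and draws the remaining
positive mass out. The layer is finally absorbed by its own outflow.

Section~\ref{s2} contains the preliminaries and Section~\ref{s3} the linear
theory. Theorems~\ref{thm:local} and \ref{thm:global}(i) are proved in
Section~\ref{s4}, Theorem~\ref{thm:global}(ii) in Section~\ref{s5}, and
Theorem~\ref{thm:counter} in Section~\ref{s6}.

\section{Preliminary results}\label{s2}

The norm of $L^p(0,L)$ is written $\|\cdot\|_p$. On a given time interval,
$\|\cdot\|_X$ is the norm of $C_tL^2_x\cap L^2_tH^1_x$. We use the maximum
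principle and $L^p$ regularity for linear parabolic equations with bounded
lower order coefficients \cite{LSU}.

\subsection{The elliptic equation and stability}

The kernel of $G$ is
$G(x,y)=\cosh(\min\{x,y\})\cosh(L-\max\{x,y\})/\sinh L$. Therefore
\begin{equation}\label{green}
\frac1{\sinh L}\leq G(x,y)\leq\coth L,\qquad
|\partial_xG(x,y)|\leq G(x,y),\qquad \int_0^LG(x,y)\,dy=1 .
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\bar w$ solve \eqref{sys} with control $\bar g$. There are
$\delta,C>0$, depending only on $f$, $L$ and upper bounds for $T$ and
$\|\bar w\|_X$, such that all bounded data with
$\epsilon:=\|w_0-\bar w(0)\|_2+\|g-\bar g\|_{L^\infty}\leq\delta$ give a
solution on $[0,T]$, and $\|w-\bar w\|_X\leq C\epsilon$.
\end{lemma}

\begin{proof}
Extend $f$ by constants outside $[-R,R]$, where
$R=1+\sqrt L\coth L\,\|\bar w\|_X$. The truncated problem has a solution in
$V^1(Q)$, by the linear energy estimate and Schauder's theorem in $L^2(Q)$.
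Comparison with
$\pm\big[\|w_0\|_\infty+\|g\|_{L^\infty}\big((L-x)^2/(2L)+Ct\big)\big]$
shows that it is bounded. The difference $y=w-\bar w$ satisfies
$y_t=y_{xx}+f(u)y_x+(f(u)-f(\bar u))\bar w_x$, and
$\|u-\bar u\|_\infty\leq C\|y\|_2$. Hence
$$
\frac d{dt}\|y\|_2^2+\|y_x\|_2^2
\leq C(1+\|\bar w_x\|_2)\|y\|_2^2+C|g-\bar g|^2 .
$$
Gronwall's inequality gives the estimate. For small $\delta$ we have
$|u|\leq R$, so the truncation is inactive.
\end{proof}

\subsection{Free trajectories}

\begin{lemma}\label{lem:free}
Each bounded initial datum generates a free trajectory $\bar w$ on
$[0,\infty)$. It belongs to $C^1([0,L])$ at positive times and converges in
$H^1(0,L)$ to a constant $\bar c$. If $f$ is real analytic and $t_0>0$,
then $\bar w$ extends to a bounded holomorphic $H^1$-valued function on a
half-strip $\{\RE t>t_0,\ |\IM t|<\rho\}$. On this half-strip $B$ and
$\beta$ are bounded and holomorphic, with values in $C^2([0,L])$ and
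$L^2(0,L)$ respectively. As $\RE t\to\infty$, they tend to $f(-\bar c)$ and
$0$, uniformly in $\IM t$.
\end{lemma}

\begin{proof}
By the maximum principle, $\max\bar w(t)$ is nonincreasing and
$\min\bar w(t)$ is nondecreasing. Truncation of $f$ thus gives global
existence and a bound $|B|\leq M$. Linear regularity gives continuity with
values in $C^1$ for $t>0$. The function $v=\bar w_x$ solves
$v_t=(v_x+Bv)_x$ with zero Dirichlet data. With
$\omega(x)=2e^{(M+1)L}-e^{(M+1)x}$, Kato's inequality yields
$$
\frac d{dt}\int_0^L\omega|v|\,dx\leq\int_0^L(\omega''-B\omega')|v|\,dx
\leq-\int_0^L|v|\,dx .
$$
So the oscillation of $\bar w(t)$ tends to zero, and $\bar w(t)$ converges
uniformly to a constant $\bar c$. The smoothing estimate
$\|\bar w(t+1)-\bar c\|_{H^1}\leq C\|\bar w(t)-\bar c\|_2$ gives
convergence in $H^1$.

The set $\mathcal K=\{\bar w(t):t\geq t_0/2\}\cup\{\bar c\}$ is compact in
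$H^1$. If $f$ is analytic, the map $\mathcal F(w)=f(-Gw)w_x$ is
holomorphic, bounded and Lipschitz from a complex $\epsilon$-neighbourhood
of $\mathcal K$ in $H^1$ into $L^2$. Let $A=-\partial_{xx}$ with Neumann
conditions. For $w_1\in\mathcal K$, the map
$$
w\longmapsto e^{-zA}w_1+\int_0^ze^{-(z-\zeta)A}\mathcal F(w(\zeta))\,d\zeta
$$
is a contraction on the holomorphic functions on
$\{0<|z|<r,\ |\arg z|<\pi/4\}$ that stay within $\epsilon/2$ of $w_1$. The
radius $r$ can be chosen independently of $w_1$, because
$\|e^{-zA}\|_{L^2\to H^1}\leq C|z|^{-1/2}$ and $e^{-zA}\to I$ uniformly on
$\mathcal K$. The sectors with vertices $t\geq t_0/2$ cover a half-strip,
and the extensions agree on overlaps. After reducing $\rho$, Vitali's
theorem applied to the translates of $\bar w$ gives uniform convergence to
$\bar c$. The assertions on $B$ and $\beta$ follow, since $G$ maps $H^1$
into $C^2$.
\end{proof}

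\section{Null controllability for the linearized equation}\label{s3}

The goal of this section is the following estimate.

\begin{theorem}\label{thm:lin}
Let $f$ be real analytic, let $\bar w$ be a free trajectory and let
$t_0>0$. There are $C,p>0$ such that, for all $s\geq t_0$, $0<\tau\leq1$
and $y(s)\in L^2(0,L)$, some control with
$$
\|g\|_{L^\infty(s,s+\tau)}\leq\exp(C\tau^{-p})\|y(s)\|_2
$$
gives a solution of \eqref{lin} with $y(s+\tau)=0$.
\end{theorem}

\subsection{An observability theorem for analytic perturbations}

Let $H,U$ be complex Hilbert spaces, with both norms written $|\cdot|$. Let
$A\geq0$ be self-adjoint on $H$ with compact resolvent, and let $H_j$ be
the space with norm $|\phi|_j=|(I+A)^{j/2}\phi|$. Suppose that
$\mathcal C\in\mathcal L(H_1,U)$ satisfies, for some $\kappa>0$, all
$\phi\in H_1$ and all $0<\sigma\leq1$,
\begin{align}
\|\mathcal Ce^{-isA}\phi\|_{L^2(0,1;U)}&\leq\kappa|\phi|,\label{H1}\\
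|\phi|&\leq\kappa\sigma^{-1/2}\|\mathcal Ce^{-isA}\phi\|_{L^2(0,\sigma;U)}
+\kappa\sigma^{-2}|\phi|_{-1}.\label{H2}
\end{align}
Let $J$ be an open interval and $R=J+i(-\rho,\rho)$. Let
$P:R\to\mathcal L(H)$ be holomorphic, with $\|P\|\leq M$. Denote by
$S(s,t)$ the evolution operators of
\begin{equation}\label{abs}
\chi'+A\chi=P(t)\chi .
\end{equation}
We say that \emph{unique continuation holds at} $t\in J$ if $\phi=0$ is the
only vector for which $\mathcal CS(\cdot,t)\phi$ vanishes on some interval
$(t,t+\epsilon)$.

\begin{theorem}\label{thm:abstract}
Under these assumptions the following statements hold.
\begin{enumerate}
\item[(i)] Unique continuation holds at every $t\in J$ or at none.
\item[(ii)] In the first case, for each compact interval $J'\subset J$ there
are $C,p>0$ such that
\begin{equation}\label{obs}
|S(t+\tau,t)\phi|\leq\exp(C\tau^{-p})
\int_t^{t+\tau}|\mathcal CS(s,t)\phi|\,ds
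\end{equation}
whenever $\phi\in H$, $0<\tau\leq1$ and $[t,t+\tau]\subset J'$.
\item[(iii)] Suppose that $J=(-\infty,t_+)$ and that
$\|P(\zeta)-P_\infty\|\to0$ uniformly as $\RE\zeta\to-\infty$. If unique
continuation holds for $\chi'+A\chi=P_\infty\chi$, then it holds for
\eqref{abs}, and \eqref{obs} is valid on each $J'=(-\infty,t']$ with
$t'<t_+$.
\end{enumerate}
\end{theorem}

\subsection{Complex times and unique continuation}

\emph{The complex flow.}
For $\zeta,\zeta+z\in R$ with $\RE z\geq0$, set
$$
S(\zeta+z,\zeta)=\sum_{n\geq0}z^n\!\!\int_{0<r_1<\dots<r_n<1}\!\!
e^{-(1-r_n)zA}P(\zeta+r_nz)e^{-(r_n-r_{n-1})zA}\cdots
P(\zeta+r_1z)e^{-r_1zA}\,dr,
$$
where the term $n=0$ is $e^{-zA}$. This operator has norm at most
$e^{M|z|}$ and is strongly continuous. It is holomorphic in $\zeta$ for
every fixed $z$, including imaginary $z$, and holomorphic in $z$ for
$\RE z>0$.

Let $\chi(\eta)=S(\eta,\zeta)\phi$. Equation \eqref{abs} holds in $H_{-2}$
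when $\eta-\zeta$ is real and positive. By analytic continuation it holds
for $\RE\eta>\RE\zeta$, and its integrated form extends by continuity to
$\RE\eta=\RE\zeta$. Continuous weak solutions are unique along any segment
on which the real part is nondecreasing. Indeed, testing with eigenvectors
of $A$ gives Duhamel's formula. Consequently
\begin{equation}\label{group}
S(\eta',\eta)S(\eta,\zeta)=S(\eta',\zeta)
\qquad\text{if }\RE\zeta\leq\RE\eta\leq\RE\eta' .
\end{equation}
In particular, the vertical flow $S(\zeta+is,\zeta)$ is invertible.

Since $A\chi=P\chi-\chi'$, the function $\chi$ is holomorphic with values
in $H_2$ for $\RE\eta>\RE\zeta$. Thus the observation $F=\mathcal C\chi$ is
holomorphic there. Let $\mathcal N(\zeta)$ be the space of $\phi$ for which
$F\equiv0$. Unique continuation at $t$ means that $\mathcal N(t)=\{0\}$.
By \eqref{group},
\begin{equation}\label{vertinv}
\mathcal N(\zeta+is)=S(\zeta+is,\zeta)\,\mathcal N(\zeta).
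\end{equation}

\smallskip\noindent\emph{Observation on vertical segments.}
Let $R'=J+i(-\rho/2,\rho/2)$, $\zeta\in R'$ and
$0<\sigma\leq\min\{1,\rho\}/2$. We have
$$
S(\zeta+is,\zeta)\phi=e^{-isA}\phi
+i\int_0^se^{-i(s-r)A}P(\zeta+ir)S(\zeta+ir,\zeta)\phi\,dr .
$$
Let $\Pi_n$ be the projection onto the first $n$ eigenvectors of $A$. By
\eqref{H1} and Minkowski's inequality, the functions
$s\mapsto\mathcal C\Pi_nS(\zeta+is,\zeta)\phi$ converge in
$L^2(0,\sigma;U)$, with a bound independent of $n$ and $\zeta$. Call the
limit $\mathcal T_\sigma(\zeta)\phi$. Then $\mathcal T_\sigma$ is a
holomorphic family of bounded operators on $R'$. The same formula shows
that $\mathcal T_\sigma(\zeta)$ depends continuously, in operator norm, on
the restriction of $P$ to the segment, taken in the uniform norm. It
differs from the operator for $P=0$ by at most $\kappa Me^M\sigma$.

For $\sigma\leq\sigma_0$, with $\sigma_0\leq\min\{1,\rho\}/2$ small enough,
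this difference can be absorbed in \eqref{H2}:
\begin{equation}\label{semiF}
|\phi|\leq2\kappa\sigma^{-1/2}\|\mathcal T_\sigma(\zeta)\phi\|
+2\kappa\sigma^{-2}|\phi|_{-1}.
\end{equation}
As $H$ is compactly embedded in $H_{-1}$, the operator
$\mathcal T_\sigma(\zeta)$ has closed range and finite dimensional kernel.

By \eqref{group}, for small $\epsilon>0$,
$$
F(\zeta+\epsilon+i\,\cdot)
=\mathcal T_\sigma(\zeta+\epsilon)S(\zeta+\epsilon,\zeta)\phi .
$$
The right side tends to $\mathcal T_\sigma(\zeta)\phi$ in $L^2$ as
$\epsilon\downarrow0$. If this limit is zero, the extension of $F$ by zero
across the segment satisfies the Cauchy--Riemann equation in
distributions, so $F\equiv0$. The converse is immediate. Hence
\begin{equation}\label{kernel}
\ker\mathcal T_\sigma(\zeta)=\mathcal N(\zeta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}(i)]
Write $\mathcal T=\mathcal T_{\sigma_0}$ and
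$Z=\{\zeta\in R':\mathcal N(\zeta)\neq\{0\}\}$. An injective operator with
closed range is bounded below, and this property is stable under small
perturbations. So $Z$ is closed in $R'$.

Let $\zeta_0\in Z$ and $d=\dim\mathcal N(\zeta_0)$. Let $\Pi$ be the
orthogonal projection onto the range of $\mathcal T(\zeta_0)$. For $\zeta$
near $\zeta_0$, the operator $\Pi\mathcal T(\zeta)$ maps
$\mathcal N(\zeta_0)^\perp$ isomorphically onto that range. Its kernel
therefore has a holomorphic basis $\phi_1(\zeta),\dots,\phi_d(\zeta)$, and
this kernel contains $\ker\mathcal T(\zeta)$. Thus $\zeta\in Z$ exactly when
$$
\mathcal T(\zeta)\phi_1(\zeta)\wedge\dots\wedge
\mathcal T(\zeta)\phi_d(\zeta)=0 .
$$
The left side is holomorphic. By \eqref{vertinv}, it vanishes on a vertical
segment through $\zeta_0$, so it vanishes near $\zeta_0$. Hence $Z$ is also
open, and it is empty or equal to $R'$.
\end{proof}

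\subsection{Observability at real times}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}(ii) and (iii)]
Choose $0<r\leq\sigma_0$ with $J'+[0,4r]\subset J$. We claim that
\begin{equation}\label{unit}
|\phi|\leq C\|\mathcal T_{r/4}(t)\phi\|,\qquad t\in J'+[0,2r].
\end{equation}
In case (ii), this follows from \eqref{semiF}, \eqref{kernel} and
compactness of the interval. In case (iii), $\mathcal T_{r/4}(t)$ converges
in norm, as $t\to-\infty$, to the operator associated with $P_\infty$. That
operator is bounded below, so \eqref{unit} holds near $-\infty$. Part (i)
now gives unique continuation at every time, and compactness gives
\eqref{unit} on the rest of the interval. The constants below are therefore
uniform in the initial time, which we translate to $0$.

\smallskip\noindent\emph{Propagation of smallness.}
Let $\chi(0)=\phi$ and $F=\mathcal C\chi$. For $0<x\leq r$ define
$$
\mathsf O(x)=\frac2x\int_{3x/4}^{5x/4}|F(s)|\,ds,\qquad
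\mathsf M(x)=\sup_{|z-x|<3x/8}|F(z)| .
$$
On the disc $|z-x|<x/2$, Cauchy's estimate and \eqref{abs} give
$|\chi|_2\leq C|\phi|/x$. By interpolation,
$|F|\leq N_x:=Cx^{-1/2}|\phi|$ there. On the real interval in
$\mathsf O(x)$ we have $|F'|\leq CN_x/x$, and hence
$|F|\leq C(N_x\mathsf O(x))^{1/2}$. The two-constants theorem gives an
absolute $\theta\in(0,1)$ with
\begin{equation}\label{small}
\mathsf M(x)\leq C\big(x^{-1/2}|\phi|\big)^{1-\theta}\mathsf O(x)^\theta .
\end{equation}
Also $\mathsf O(x')\leq\mathsf M(x)$ for $x\leq x'\leq11x/10$. Let
$0<\sigma\leq r$ and $N=C'\sigma^{-1/2}|\phi|$, with $C'$ large. Then
\eqref{small} gives $\mathsf M(x)/N\leq(\mathsf O(x)/N)^\theta\leq1$ on
$[\sigma,r]$. Iterating $O(\log(1/\sigma))$ times, we find $\alpha>0$ such
that
\begin{equation}\label{chain}
\mathsf O(\sigma)\geq N\big(\mathsf M(r)/N\big)^{C\sigma^{-\alpha}} .
\end{equation}

\smallskip\noindent\emph{Data of low frequency.}
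Suppose that $0<|\phi|\leq64\kappa\sigma^{-2}|\phi|_{-1}$. On the real axis
put $\Lambda=|\chi|^2/|\chi|_{-1}^2\geq1$ and
$\psi=(I+A-\Lambda)\chi$. Differentiation gives
$$
\tfrac12\Lambda'|\chi|_{-1}^2
=-|\psi|_{-1}^2+\RE\big((I+P)\chi,\psi\big)_{-1}
\leq\tfrac14(1+M)^2|\chi|^2,\qquad
(\log|\chi|_{-1})'\geq-(2+M)\Lambda .
$$
Thus $\Lambda\leq C\sigma^{-4}$ on $[0,r]$, the solution does not vanish,
and $|\chi(r)|\geq\exp(-C\sigma^{-4})|\phi|$. By \eqref{unit},
$|\chi(r)|\leq C\mathsf M(r)$. With $p=4+\alpha$, inequality \eqref{chain}
now yields
\begin{equation}\label{low}
|\phi|\leq\exp(C\sigma^{-p})\int_0^{2\sigma}|F|\,ds .
\end{equation}

\smallskip\noindent\emph{General data.}
Apply \eqref{semiF} to $\chi(\sigma)$ on a segment of length $\sigma/4$:
$$
|\chi(\sigma)|\leq2\kappa\mathsf M(\sigma)
+32\kappa\sigma^{-2}|\chi(\sigma)|_{-1}.
$$
If $|\chi(\sigma)|\leq4\kappa\mathsf M(\sigma)$, we use \eqref{small} and
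Young's inequality. Otherwise \eqref{low} applies to the solution restarted
at time $\sigma$. In both cases, for $0<\epsilon<1$,
$$
|\chi(3\sigma)|\leq\epsilon|\chi(0)|
+\epsilon^{-(1-\theta)/\theta}\exp(C\sigma^{-p})\int_0^{3\sigma}|F|\,ds .
$$
Write $d=3\sigma$ and take $\epsilon=\exp(-d^{-p})$. Returning to an
arbitrary initial time $t'\in J'$, we obtain $D>0$ such that
$$
e^{-Dd^{-p}}|\chi(t'+d)|-e^{-(D+1)d^{-p}}|\chi(t')|
\leq\int_{t'}^{t'+d}|F|\,ds .
$$
Define $q\in(0,1)$ by $q^{-p}=1+1/D$. For $\tau\leq r$, sum this inequality
over the intervals $[t+\tau q^{j+1},t+\tau q^j]$, $j\geq0$. The left side
telescopes, and we obtain \eqref{obs}. The bound on $S$ extends it to
$r\leq\tau\leq1$.
\end{proof}

\subsection{The adjoint equation and duality}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
\emph{The unperturbed operator.}
Take $H=L^2(0,L)$, $A=-\partial_{xx}$ with Neumann conditions, and
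$\mathcal C\phi=\phi(0)$. In the normalized cosine basis,
$$
\mathcal Ce^{-isA}\phi=\sum_{j\geq0}\phi_je_j(0)e^{-is(j\pi/L)^2},
\qquad L^{-1/2}\leq e_j(0)\leq(2/L)^{1/2}.
$$
We use Ingham's inequalities \cite{Ingham}. For uniformly separated real
frequencies, the $L^2(0,1)$ norm of an exponential sum is at most a
constant times the $\ell^2$ norm of its coefficients. If the gaps are at
least $4\pi/\sigma$, the $L^2(0,\sigma)$ norm is at least $c\sigma^{1/2}$
times the $\ell^2$ norm, with $c$ absolute. The first statement gives
\eqref{H1}. The second applies to the modes
$j\geq n:=\lceil L^2/\sigma\rceil$. Since
$\sum_{j<n}|\phi_j|\leq Cn^{3/2}|\phi|_{-1}$, we obtain \eqref{H2}.

\smallskip\noindent\emph{Reduction to a bounded perturbation.}
The adjoint of \eqref{lin} is
\begin{equation}\label{adj}
-\varphi_t=(\varphi_x-B\varphi)_x-G(\beta\varphi),\qquad
\varphi_x=B\varphi\quad\text{at }x=0,L .
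\end{equation}
Set $\varphi=e^\gamma\eta$, where $\gamma=\frac12\int_0^xB$. Then
$-\eta_t=\eta_{xx}+P_1\eta$ and $\eta_x=B\eta/2$ at the endpoints, with
$$
P_1\eta=\big(\gamma_t-B_x/2-B^2/4\big)\eta
-e^{-\gamma}G(\beta e^\gamma\eta).
$$
To remove the Robin conditions, let $r(t,\cdot)$ be the polynomial of
degree at most two such that
$$
r(t,0)=B(t,0)/2,\qquad r_x(t,0)=r(t,0)^2,\qquad r(t,L)=B(t,L)/2 .
$$
Put $\chi=\mathcal E\eta:=\eta-\int_0^xr\eta$. This Volterra transformation
is invertible on $L^2$ and on $H^2$. It preserves the value at $x=0$. Since
$\chi_x=\eta_x-r\eta$, the Robin conditions for $\eta$ are equivalent to
Neumann conditions for $\chi$. Two integrations by parts give
$$
\mathcal E(\eta_{xx})=\chi_{xx}+P_2\eta,\qquad
P_2\eta=2r_x\eta-\int_0^xr_{xx}\eta,
$$
because the boundary term $(r^2-r_x)(t,0)\,\eta(t,0)$ vanishes. Therefore
\eqref{adj} is equivalent to
$$
-\chi_t+A\chi=P(t)\chi,\qquad
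P=(\mathcal EP_1+P_2-\mathcal E_t)\mathcal E^{-1},\qquad
\chi(t,0)=\varphi(t,0).
$$

Apply Lemma~\ref{lem:free} with $t_0/4$, and use Cauchy's estimate for the
time derivatives. On a thinner half-strip over $(t_0/2,\infty)$, the family
$P$ is bounded and holomorphic in $\mathcal L(H)$, and it converges in norm
as $\RE t\to\infty$. The map $\varphi\mapsto\chi$ and its inverse are
uniformly bounded.

In the variable $\eta$, the limit equation is
$-\eta_t=\eta_{xx}-B_\infty^2\eta/4$, with $\eta_x=B_\infty\eta/2$ at the
endpoints and $B_\infty=f(-\bar c)$. This Sturm--Liouville problem has
simple eigenvalues, and no eigenfunction vanishes at $0$. Uniqueness of the
coefficients of a Dirichlet series gives unique continuation. After
reversing time, Theorem~\ref{thm:abstract}(iii) shows that solutions of
\eqref{adj} on $(s,s+\tau)$ satisfy
$$
\|\varphi(s)\|_2\leq\exp(C\tau^{-p})\int_s^{s+\tau}|\varphi(t,0)|\,dt,
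\qquad s\geq t_0,\quad 0<\tau\leq1 .
$$

\smallskip\noindent\emph{Duality.}
The functional $\varphi(\cdot,0)\mapsto(y(s),\varphi(s))_{L^2}$ is thus
well defined and bounded on a subspace of $L^1(s,s+\tau)$. By the
Hahn--Banach theorem, it is represented by some $g\in L^\infty$ with the
required bound. The identity
$\frac d{dt}(y,\varphi)_{L^2}=-g(t)\varphi(t,0)$ shows that $y(s+\tau)$ is
orthogonal to every terminal datum. Hence $y(s+\tau)=0$.
\end{proof}

\section{Proof of the local and large time results}\label{s4}

\subsection{A local estimate uniform in the starting time}

\begin{prop}\label{prop:unif}
Let $f$ be real analytic, let $\bar w$ be a free trajectory, and let
$t_0>0$ and $0<\tau\leq1$. There are $\delta,C>0$ such that, for every
$s\geq t_0$, each bounded state with $\|w(s)-\bar w(s)\|_2\leq\delta$ can be
steered to $\bar w(s+\tau)$ at time $s+\tau$, with
$\|g\|_{L^\infty}\leq C\|w(s)-\bar w(s)\|_2$.
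\end{prop}

\begin{proof}
The difference $y=w-\bar w$ solves \eqref{lin} with the additional source
\begin{equation}\label{rem}
\mathcal R=\big(f(u)-f(\bar u)\big)y_x
+\big(f(u)-f(\bar u)-f'(\bar u)(u-\bar u)\big)\bar w_x .
\end{equation}
On subintervals of $[t_0,\infty)$ of length at most one, the constants in
Lemma~\ref{lem:stab} are uniform. On such intervals
$\|\mathcal R\|_{L^2_{t,x}}\leq C\|y\|_X^2$ whenever $\|y\|_X\leq1$.

Define $q$ by $q^{-p}=3/2$, and put $s_j=s+\tau(1-q^j)$ and
$\tau_j=s_{j+1}-s_j$. On $(s_j,s_{j+1})$, apply to the nonlinear system the
control that Theorem~\ref{thm:lin} provides for the datum $y(s_j)$. The
linear solution vanishes at $s_{j+1}$, so only the contribution of
$\mathcal R$ remains. As long as Lemma~\ref{lem:stab} applies, we obtain,
with a fixed $C_1$,
$$
\|g\|_{L^\infty(s_j,s_{j+1})}\leq e^{C_1\tau_j^{-p}}\|y(s_j)\|_2,\qquad
\|y(s_{j+1})\|_2\leq e^{C_1\tau_j^{-p}}\|y(s_j)\|_2^2 .
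$$
The numbers $\epsilon_j=e^{2C_1\tau_j^{-p}}\|y(s_j)\|_2$ therefore satisfy
$\epsilon_{j+1}\leq\epsilon_j^2$. If $\epsilon_0$ is small, every step is
admissible, $\|g\|_{L^\infty}\leq\epsilon_0$ and $y(s_j)\to0$. By
Lemma~\ref{lem:stab}, the solution with this control is continuous in $L^2$
on the closed interval $[s,s+\tau]$. Hence $y(s+\tau)=0$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $g=0$ on $(0,T/2)$ and use Lemma~\ref{lem:stab}. Then apply
Proposition~\ref{prop:unif} with $s=T/2$ and $\tau=\min\{1,T/2\}$, and set
$g=0$ for the remaining time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}(i)]
The free solution issued from $w_0$ converges uniformly to a constant
$c_0$, and $\bar w$ converges to a constant $\bar c$. By
\cite[Theorem 1.1 and Sections 4.1, 5.4]{Bapu}, a constant $c$ can be
reached in unit time from an $L^\infty$ ball about $c$. The radius depends
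only on $L$ and on a bound for $|f|$ on $[-c-1,-c+1]$, so it is uniform for
$c$ between $c_0$ and $\bar c$. We can thus wait, reach $c_0$, and then
reach $\bar c$ in finitely many steps.

We remain at $\bar c$ until time $T-1$. For large $T$, the distance
$\|\bar c-\bar w(T-1)\|_2$ is below the radius in
Proposition~\ref{prop:unif} for $t_0=\tau=1$. That proposition completes
the construction.
\end{proof}

\section{Global controllability in small time}\label{s5}

\begin{prop}\label{prop:approx}
Let $f$ be bounded and locally Lipschitz, or a polynomial of odd degree. Let
$w_0\in C^1([0,L])$, and let $\psi\in C^2([0,L])$ satisfy
$\psi'(0)=\psi'(L)=0$. For every $\epsilon>0$ there are a time
$\tau\leq\epsilon$ and a control $g\in L^\infty(0,\tau)$ whose solution
satisfies $\|w(\tau)-\psi\|_\infty\leq\epsilon$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:global}(ii), given
Proposition~\ref{prop:approx}]
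Let $\delta$ be the radius in Proposition~\ref{prop:unif} for $t_0=T/2$ and
duration $\min\{1,T/4\}$. Let the system evolve freely until $T/2$, so that
its state is $C^1$. Choose $\psi$ as above with
$\|\psi-\bar w(T/2)\|_2\leq\delta/2$. Since $\bar w$ is continuous in $L^2$,
Proposition~\ref{prop:approx} gives $\|w(s)-\bar w(s)\|_2\leq\delta$ at some
time $s\in[T/2,3T/4]$. Apply Proposition~\ref{prop:unif}, and then set
$g=0$.
\end{proof}

\subsection{Bounded drift functions}

Suppose that $|f|\leq M$, and fix $\tau>0$. For
$\xi\in L^2((0,\tau)\times(0,L))$ consider
$w_t=w_{xx}+f(-G\xi)w_x$ with the boundary conditions of \eqref{sys}. Let
$z_\xi$ be its uncontrolled solution with datum $\psi$. By
\cite[Theorem 3.1]{Bapu}, this equation is null controllable by $L^\infty$
controls, with a cost that depends only on $L,M,\tau$. Applied to
$w_0-\psi$, that result steers $w_0$ to $z_\xi(\tau)$ with
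$\|g\|_{L^\infty}\leq R$, where $R$ is independent of $\xi$.

Let $\Gamma(\xi)$ be the set of all trajectories with these two properties.
These sets are nonempty and convex. They lie in one bounded subset of
$V^1$, hence in one compact convex subset of $L^2$. If $\xi_n\to\xi$, the
drifts converge boundedly and almost everywhere along a subsequence. Weak
convergence in $V^1$ then allows us to pass to the limit in the equations
and in the terminal values. So $\Gamma$ has a closed graph. As in
\cite[Section 4]{Bapu}, the Kakutani--Glicksberg theorem gives
$w\in\Gamma(w)$. This function is bounded, by the barrier in
Lemma~\ref{lem:stab}, and it solves \eqref{sys}. The maximum principle gives
$$
\|w(\tau)-\psi\|_\infty=\|z_w(\tau)-\psi\|_\infty
\leq\tau\big(\|\psi''\|_\infty+M\|\psi'\|_\infty\big).
$$
This proves Proposition~\ref{prop:approx} for bounded $f$.

\subsection{Dirichlet data and a representation formula}

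Now let $f$ have odd degree $k$, and put $a(v)=-f(-v)$. The equation reads
\begin{equation}\label{trans}
w_t+bw_x=w_{xx},\qquad w_x(t,L)=0,\qquad b=a(Gw).
\end{equation}
Replacing $w$ by $-w$ if necessary, we may assume that $a$ has a positive
leading coefficient.

We shall prescribe $w(t,0)=h(t)$, with $h$ Lipschitz and $h(0)=w_0(0)$. The
maximum principle and truncation of $a$ give a unique global solution,
which is $C^1$ in $x$ at positive times. If $|b|\leq M$, the functions
$h(t)\pm C(1-e^{-(M+1)x})$ are barriers for large $C$. Hence
$g=w_x(\cdot,0)$ is bounded, and it is an admissible Neumann control.

Let $z$ solve the linear problem \eqref{trans} with a given $b$ and with
Dirichlet data at $x=0$. Let $W$ be a Brownian motion, and let
$$
Y_r=x-\int_0^rb(t-r',Y_{r'})\,dr'+\sqrt2\,W_r-\Lambda_r
$$
be the diffusion reflected at $L$. The nondecreasing process $\Lambda$
grows only when $Y=L$. Let $r_*$ be the minimum of $t$ and the hitting time
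of $0$. It\^o's formula gives
\begin{equation}\label{FK}
z(t,x)=\mathbb E\,z(t-r_*,Y_{r_*}).
\end{equation}
We call $(t-r_*,Y_{r_*})$ the exit point. The event
$\Omega_\eta=\{\sqrt2\sup_{r\leq t}|W_r|\leq\eta\}$ satisfies
\begin{equation}\label{noise}
\mathbb P(\Omega_\eta^c)\leq2e^{-\eta^2/(4t)} .
\end{equation}

\subsection{Prescribing the state away from the control}

\begin{lemma}\label{lem:push}
Let $w_0,\psi$ be as in Proposition~\ref{prop:approx}, and let $0<d<L/2$
and $\epsilon,\tau>0$. Some Lipschitz datum $h$ gives
$|w-\psi|\leq\epsilon$ on $[d,L]$ at a time not exceeding $2\tau$.
\end{lemma}

\begin{proof}
Let $N=\|w_0\|_\infty+\|\psi\|_\infty$, and let $K$ be large.

\smallskip\noindent\emph{A large positive state.}
Raise $h$ linearly to $K$ on $[0,\tau/2]$, and keep it there until $\tau$.
Then $-N\leq w\leq K$, so $b$ is bounded below independently of $K$. The
path issued from $(\tau,x)$ therefore reaches $0$ before $r=\tau/2$ with
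probability at least $2c_1>0$, uniformly in $K$ and $x$. For large $K$,
formula \eqref{FK} gives $c_1K\leq w(\tau)\leq K$. We take this state as the
new initial datum and reset time to zero.

\smallskip\noindent\emph{A fixed point for the flow.}
Set
$$
C_0=(4+8k)e^{2kL},\qquad\lambda=\frac d{16C_0},\qquad
\mu=\frac{c_1\lambda}{8\sinh L}.
$$
Let $\mathcal V$ be the closed convex set of continuous functions $v$ on
$[0,\tau]\times[0,L]$ such that $\mu K\leq v\leq K$ and
$v(t,x)\leq e^{2|x-y|}v(t,y)$. For $v\in\mathcal V$ put $b=a(v)$. Extend
$b$ and $\psi$ to $x\in\mathbb R$ by their endpoint values. For large $K$,
\begin{equation}\label{comparable}
\sup_x\big(b+|b_x|\big)\leq C_0\inf_xb,\qquad b\geq c(\mu K)^k .
\end{equation}
Let $\xi'=b(t,\xi)$ with $\xi(0)=0$, and define $t_f$ by
$\xi(t_f)=L+\lambda$. Then $t_f=O(K^{-k})$ and
$\int_0^{t_f}\|b_x\|_\infty\,dt\leq C_0(L+\lambda)$. The flow of $b$ on
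$[0,t_f]$ is therefore bi-Lipschitz, uniformly in $K$ and $v$. Label each
point $(t,x)$ by the position $\pi(t,x)$ that its characteristic occupies
at time $t_f$.

Choose a Lipschitz function $H_K:[0,L+\lambda]\to[-N,K]$ that equals $K$ on
$[0,d/3]$ and at $L+\lambda$, and equals $\psi$ on $[2d/3,L+\lambda/2]$.
Let $w$ solve the linear problem with velocity $b$ and boundary value
$$
h(t)=H_K(\pi(t,0))\quad\text{for }t\leq t_f,\qquad
h(t)=K\quad\text{for }t\geq t_f .
$$
Since $-N\leq w\leq K$, property \eqref{green} gives $|(Gw)_x|\leq Gw+2N$.
Hence $v\mapsto\max\{Gw,\mu K\}$ maps $\mathcal V$ into itself when
$\mu K\geq2N$. For fixed $K$, the data $h$ are uniformly Lipschitz and
depend continuously on $v$. The solutions are bounded in
$H^1_tL^2_x\cap L^2_tH^2_x$. The map is thus continuous and compact, and it
has a fixed point by Schauder's theorem.

\smallskip\noindent\emph{The truncation is inactive.}
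Let $t\leq t_f$. Because $b>0$, Skorokhod's formula for the reflection term
gives $\Lambda\leq\eta$ on $\Omega_\eta$. By Gronwall's inequality, the
label of the exit point then differs from $\pi(t,x)$ by at most $C\eta$,
with $C$ independent of $K$. Fix $\eta$ small. By \eqref{noise},
$K\,\mathbb P(\Omega_\eta^c)\to0$ as $K\to\infty$. At an exit point with
label $\pi$, the datum is $H_K(\pi)$ if $\pi\leq L+\lambda$, and is at
least $c_1K$ otherwise.

If $\xi(t)\leq L-\lambda$, the points of $[L-\lambda/2,L]$ have labels at
least $L+\lambda+c\lambda$. If $\xi(t)>L-\lambda$, then \eqref{comparable}
shows that no characteristic moves more than $2C_0\lambda=d/8$ between $t$
and $t_f$. The points of $[0,d/8]$ then have labels at most $d/4$. In both
cases, \eqref{FK} gives $w(t)\geq c_1K/2$ on an interval of length
$\lambda/2$. Consequently $Gw\geq2\mu K-N\geq\mu K$ on $[0,t_f]$. Thus
$v=Gw$ there, and $w$ solves the nonlinear equation.

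Finally $\pi(t_f,x)=x$. For $x\in[d,L]$, formula \eqref{FK} gives
$$
|w(t_f,x)-\psi(x)|\leq C\eta\|\psi'\|_\infty+2K\,\mathbb P(\Omega_\eta^c).
$$
Choose first $\eta$ and then $K$.
\end{proof}

\subsection{Reversing the flow by a boundary layer}

The state given by Lemma~\ref{lem:push} is very large on part of $[0,d]$.
It is therefore essential that the error in the next lemma does not depend
on the size of the initial datum.

\begin{lemma}\label{lem:pull}
There is $C_*=C_*(f,L)$ with the following property. Let $w_0,\psi$ be as
in Proposition~\ref{prop:approx}, and let $0<d<L/2$ and $\epsilon,\tau>0$.
If $|w_0-\psi|\leq\epsilon$ on $[d,L]$, then some Lipschitz datum $h$ gives,
at a time not exceeding $\tau$,
$$
\|w-\psi\|_\infty\leq2\epsilon+C_*d\|\psi'\|_\infty .
$$
\end{lemma}

\begin{proof}
Let $K$ be a new large parameter, and put $\tau_K=K^{-k-1}$. The constants
$c,C$ may depend on $w_0,\psi,d$, but not on $K$.

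Write $w=z-\ell$, where $z$ and $\ell$ solve the linear problem with
$b=a(Gw)$. The function $z$ has initial datum $w_0$. Its boundary value
moves linearly from $w_0(0)$ to $\psi(0)$ during $[0,\tau_K]$ and is
constant afterwards. The function $\ell$ has zero initial datum. Its
boundary value rises linearly to $K$ during $[0,\tau_K]$ and equals $K$
until a time $t_K$. It then falls linearly to zero at $t_1=t_K+\tau_K$ and
stays zero. Thus $|z|\leq C$ and $0\leq\ell\leq K$. Put
$$
m=\int_0^L\ell\,dx,\qquad m_1=\int_0^Lx\ell\,dx,\qquad
m_3=\int_0^Lx^3\ell\,dx .
$$
By \eqref{green}, there are $a_0,a_1>0$, depending only on $f$ and $L$,
such that
\begin{equation}\label{bm}
b\leq C-a_0m^k,\qquad|b|+|b_x|\leq C+a_1m^k .
\end{equation}
We define $t_K$ as the first time at which $a_0\int_0^tm^k=2d$. Each of the
two linear transitions contributes only $O(1/K)$ to this integral. For
every smooth $\omega$ with $\omega(0)=0$,
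\begin{equation}\label{moment}
\frac d{dt}\int_0^L\omega\ell\,dx=\omega'(0)\ell(t,0)
+\int_0^L\big(\omega''+(b\omega)_x\big)\ell\,dx
-\big(\omega'+b\omega\big)\ell\,\big|_{x=L}.
\end{equation}

\smallskip\noindent\emph{The layer is brief and thin.}
Take $\omega(x)=K^{-1/2}\omega_0(K^{1/2}x)$, where $\omega_0$ is smooth,
has compact support, and satisfies $\omega_0(0)=0$ and $\omega_0'(0)=1$.
For $t\leq\min\{t_K,1\}$, identity \eqref{moment} gives
$$
K(t-\tau_K)\leq C+CK^{1/2}\int_0^t(1+m+m^k)\leq CK^{1/2}.
$$
Hence $t_K$ is finite and $t_1\leq CK^{-1/2}$.

Since $b\leq C$, a path satisfies $Y_r\geq x-Ct-2\eta$ on $\Omega_\eta$. If
the path has touched $L$, this follows by restarting at its last visit.
Taking $\eta=x/4$ in \eqref{FK} and \eqref{noise}, we obtain, for large $K$
and $t\leq1$,
\begin{equation}\label{tail}
\ell(t,x)\leq2K^{-k-2}\quad\text{if}\quad
x\geq\varrho(t):=8\sqrt{(k+3)\,t\log K}.
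\end{equation}
In particular, $m_1\leq\varrho m+O(K^{-k-2})$. Let
$x_0=\min\{L/2,a_0/(2a_1)\}$, and define $t_*$ by $\varrho(t_*)=x_0$. Thus
$t_*$ is a fixed multiple of $1/\log K$.

On $[0,x_0]$, inequality \eqref{bm} gives $(xb)_x\leq C-a_0m^k/2$ and
$(x^3b)_x\leq Cx^2$. For $t\leq t_*$, the region $x\geq x_0$ contributes
$O(K^{-2})$ to \eqref{moment}. Therefore
\begin{equation}\label{odes}
m_1'\leq Cm-\tfrac12a_0m^{k+1}+CK^{-2}\ \text{ on }[t_1,t_*],\qquad
m_3'\leq Cm_1+CK^{-2}\ \text{ on }[0,t_*].
\end{equation}
Set $E(t)=K^{-1}+\int_0^tm_1$. Then $m_3\leq CE$. Since
$\int_0^{t_1}m\leq C$, we also have, for large $K$,
\begin{equation}\label{Et1}
E(t_1)\leq2K^{-1}+C\varrho(t_1)\leq K^{-1/5}.
\end{equation}

\smallskip\noindent\emph{Decay of the layer.}
Let $\bar m\geq2$ be a large constant, to be fixed independently of $K$.
Let $t_3$ be the first time in $[t_1,t_*]$ at which $m\leq\bar m$, and put
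$t_3=t_*$ if there is none. On $[t_1,t_3)$, the bound $\ell\leq K$ gives
$m_1\geq m^2/(2K)\geq1/K$. Together with \eqref{tail} and \eqref{odes},
this yields
\begin{equation}\label{decay}
m_1'\leq-cm^{k+1}\leq-cm^2,\qquad m_1\leq2\varrho m
\qquad\text{on }[t_1,t_3),
\end{equation}
with $c$ independent of $\bar m$. H\"older's inequality gives
$m_1^3\leq m^2m_3$. Hence
$$
\Big(\frac1{m_1}\Big)'\geq c\,\frac{m_1}{m_3}\geq c'\,\frac{E'}E .
$$

Put $t_2=K^{-1/10}$, and suppose first that $t_3\geq t_2$. As $m_1$
decreases, $E(t_2)\geq t_2m_1(t_2)/2$. Integrating and using \eqref{Et1},
we find
$$
\frac1{m_1(t_2)}\geq c'\log\big(K^{1/10}m_1(t_2)/2\big).
$$
Separating the cases $m_1(t_2)\leq K^{-1/20}$ and $m_1(t_2)>K^{-1/20}$, we
conclude that $m_1(t_2)\leq C/\log K$. By \eqref{decay},
\begin{equation}\label{late}
\bar m^2(t_3-t_2)\leq\int_{t_2}^{t_3}m^{k+1}\,dt\leq\frac C{\log K},
\end{equation}
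with $C$ independent of $\bar m$. We fix $\bar m$ so large that this forces
$t_3<t_*$. If instead $t_3<t_2$, then
$m_1(t_3)\leq\varrho(t_2)\bar m+o(1)$.

On $[t_1,\min\{t_2,t_3\})$, inequality \eqref{decay} gives
$m^k\leq-C\varrho(t_2)(\log m_1)'$, while $1/K\leq m_1\leq KL^2$. The
integral of $m^k$ over this interval is thus
$O(\varrho(t_2)\log K)=o(1)$. Combining these facts with \eqref{late}, we
have in both cases, as $K\to\infty$,
\begin{equation}\label{summary}
t_3\to0,\qquad m(t_3)\leq\bar m,\qquad m_1(t_3)\to0,\qquad
a_0\int_0^{t_3}m^k\,dt\to2d .
\end{equation}

\smallskip\noindent\emph{Absorption of the remaining mass.}
We use the following estimates of Aronson \cite{Aronson}. For a drift
bounded by $M$ and a time lag $0<\sigma\leq M^{-2}$, the fundamental
solution on $\mathbb R$ is at most
$C\sigma^{-1/2}e^{-|x-y|^2/(C\sigma)}$, with $C$ absolute. At each positive
lag it is H\"older continuous in $y$, uniformly over such drifts.

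For $t\geq t_3$, reflect $\ell$ oddly at $0$ and evenly at $L$. The Gaussian
bound gives $m(t)\leq C_2\bar m$, with $C_2\geq1$ absolute, as long as
$|b|\leq M$ and $t-t_3\leq M^{-2}$. Take $M=C+a_1(2C_2\bar m)^k$, with $C$
from \eqref{bm}. By continuity of $m$, the bound $|b|\leq M$ holds on the
whole interval $[t_3,t_3+M^{-2}]$.

Fix a small $\sigma\leq M^{-2}$, independent of $K$, and put
$t_4=t_3+\sigma$. The Green function at lag $\sigma$ vanishes at $y=0$. It
is therefore at most $C_\sigma y^\alpha$ for some $\alpha\in(0,1)$. By
\eqref{summary},
\begin{equation}\label{gone}
\|\ell(t_4)\|_\infty\leq C_\sigma\bar m^{1-\alpha}m_1(t_3)^\alpha
\longrightarrow0 .
\end{equation}

\smallskip\noindent\emph{The bounded part.}
Consider a path issued from $(t_4,x)$, on the event $\Omega_{d/8}$. Suppose
that it is still running at a physical time $t_4-r\leq\tau_K$. If it has not
touched $L$, then \eqref{bm} gives $Y_r\geq2d-o(1)-Ct_4-d/8$. If it has,
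then $Y_r\geq L-Ct_4-d/4$. For small $\sigma$ and large $K$, both bounds
exceed $d$. The exit point therefore lies on $x=0$ after time $\tau_K$, or
on $t=0$ within $[d,L]$. At all such points $|z-\psi|\leq\epsilon$.

Since $\psi'(L)=0$, It\^o's formula bounds
$|\mathbb E\psi(Y_{r_*})-\psi(x)|$ by
$t_4\|\psi''\|_\infty+\|\psi'\|_\infty\int_0^{t_4}\|b\|_\infty\,dt$. Using
\eqref{FK}, \eqref{bm} and \eqref{summary}, we arrive at
$$
\|z(t_4)-\psi\|_\infty\leq\epsilon+Ce^{-d^2/(256t_4)}+t_4\|\psi''\|_\infty
+\|\psi'\|_\infty\Big(\frac{2a_1}{a_0}d+M\sigma+o(1)\Big).
$$
Choose $\sigma$ small and then $K$ large. With \eqref{gone}, this proves
the lemma for $C_*=2a_1/a_0$.
\end{proof}

\begin{proof}[Completion of the proof of Proposition~\ref{prop:approx}]
Choose $d<L/2$ with $C_*d\|\psi'\|_\infty\leq\epsilon/3$. Apply
Lemma~\ref{lem:push} and then Lemma~\ref{lem:pull}, each with accuracy and
time parameter equal to $\epsilon/3$.
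\end{proof}

\section{A counterexample without analyticity}\label{s6}

We construct $f$ so that a nonzero solution of \eqref{adj} vanishes at
$x=0$. This requirement becomes an Abel integral equation for $f'$.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Choose $u_0\in C_c^\infty(0,L)$ with a unique global maximum point $x_0$,
such that $u_0''(x_0)<0$ and $u_0'''(x_0)\neq0$. Put $\bar w(0)=u_0''-u_0$.
Then $\bar u(0)=u_0$ and $\bar w_x(0,x_0)\neq0$. Fix
$\varphi_T\in C_c^\infty(x_0/2,L)$ with $\varphi_T(x_0)=1$.

For small $T$, let $\mathcal B$ be the closed convex set of pairs
$(h,s_*)\in C(\mathbb R)\times\mathbb R$ such that
$$
|h|\leq1,\qquad\operatorname{supp}h\subset[0,\sqrt T],\qquad
|s_*-u_0(x_0)|\leq\sqrt T .
$$
To such a pair we associate $f(s)=\int_0^{s-s_*}h$, the free trajectory
$\bar w$, and the solution $\varphi$ of \eqref{adj} with
$\varphi(T)=\varphi_T$. All constants below are uniform in the pair and in
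small $T$.

\smallskip\noindent\emph{Uniform regularity.}
We have $|B|\leq\sqrt T$ and $|B_x|\leq C$. The $L^8$ estimate for the
Dirichlet problem solved by $\bar w_x$ bounds $\bar w_x$ in
$C^{3/4}(\overline Q)$ and $\bar w_{xx}$ in $L^\infty$. Hence
$\bar u,\bar u_x,\bar u_{xx}$ are Lipschitz in $(t,x)$. It follows that $B$
and $\beta$ vanish outside a neighbourhood of $x_0$ that shrinks with $T$.
So \eqref{adj} has Neumann conditions and bounded coefficients, and
$\varphi$ is also bounded in $C^{3/4}(\overline Q)$.

The function $\bar u(t,\cdot)$ attains its maximum $u_*(t)$ at a unique
point $x(t)$, which is Lipschitz in $t$. From
$\bar u_t=\bar u_{xx}-G(B\bar w_x)$ we get $u_*'=u_0''(x_0)+O(\sqrt T)$.
Thus $\sigma=u_*(t)-u_*(T)$ is a bi-Lipschitz time variable. Its range is
$[0,\sigma_1]$, with $\sigma_1\leq CT$. Near $x_0$ we use the coordinate
$$
\xi=\operatorname{sgn}(x-x(t))\sqrt{u_*(t)-\bar u(t,x)} .
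$$
Taylor's formula expresses $\xi/(x-x(t))$ and $\xi_x$ through averages of
$\bar u_{xx}$. Both are therefore Lipschitz and bounded below by a positive
constant. The function
$$
\mathsf K(\sigma,\xi)=G(0,x)\,\bar w_x\,\varphi/\xi_x
$$
is bounded in $C^{3/4}$, and $|\mathsf K(\sigma,0)|\geq c>0$.

\smallskip\noindent\emph{The condition at the endpoint.}
On $[0,x_0/2]$ we have $G(\beta\varphi)=\mu(t)\cosh x$, where
$\mu(t)=G(\beta\varphi)(t,0)$. Let $\nu'+\nu=\mu$ with $\nu(T)=0$. On this
interval, $\varphi-\nu\cosh x$ is a bounded solution of the backward heat
equation, with zero terminal datum and zero derivative at $x=0$. Extend it
evenly in $x$, and by zero for $t>T$. Interior estimates show that its
value $e(t)$ at $x=0$ is bounded in $C^2$, with $e(T)=e'(T)=0$. Since
$\varphi(t,0)=\nu+e$, the observation vanishes if $\mu=-(e'+e)$.

When $s_*=u_*(T)$, we have
$\mu=\int h(\sigma-\xi^2)\mathsf K(\sigma,\xi)\,d\xi$. The condition on
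$\mu$ then reads
\begin{equation}\label{abel}
\int_0^\sigma\frac{h(s)}{\sqrt{\sigma-s}}\,ds=\Phi(\sigma)
:=-\frac{(e'+e)(t)+I(\sigma)}{\mathsf K(\sigma,0)},
\end{equation}
where
$$
I(\sigma)=\sum_\pm\int_0^\sigma h(s)\,
\frac{\mathsf K(\sigma,\pm\sqrt{\sigma-s})-\mathsf K(\sigma,0)}
{2\sqrt{\sigma-s}}\,ds .
$$
The kernel in $I$ is $O((\sigma-s)^{-1/8})$. When $\sigma$ increases by
$\epsilon\leq\sigma-s$, it changes by
$O(\epsilon^{3/4}(\sigma-s)^{-7/8})$. Splitting the integral at
$\sigma-s=\epsilon$ shows that $I$ is bounded in $C^{3/4}$. So, for every
pair in $\mathcal B$, the function $\Phi$ is bounded in
$C^{3/4}([0,\sigma_1])$, and $\Phi(0)=0$.

\smallskip\noindent\emph{The fixed point.}
For such a right side $\Phi$, Abel's equation has a unique continuous
solution $\tilde h$. It satisfies $\tilde h(0)=0$ and
$[\tilde h]_{C^{1/4}}\leq C[\Phi]_{C^{3/4}}$, with $C$ absolute. This is
the Hardy--Littlewood theorem on fractional derivatives
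\cite[Section 13]{SKM}. In particular $|\tilde h|\leq CT^{1/4}$. Reflect
$\tilde h$ evenly about $\sigma_1$, and extend it by zero outside
$[0,2\sigma_1]$.

For small $T$, the map $(h,s_*)\mapsto(\tilde h,u_*(T))$ sends $\mathcal B$
into a compact subset of itself. The functions entering $\Phi$ depend
continuously on the pair in the uniform norm. Compactness and uniqueness
for Abel's equation then give continuity of the map. Schauder's theorem
provides a fixed point. At this point \eqref{abel} holds, so
$\varphi(\cdot,0)=0$. The function $f$ is bounded and $C^1$, and
$\varphi(0,\cdot)\neq0$ because $T$ is small.

\smallskip\noindent\emph{Consequences.}
For solutions of \eqref{lin}, the quantity $(y(t),\varphi(t))_{L^2}$ is
constant, whatever the control. This excludes null and approximate
controllability.

Suppose that the data $\bar w(0)+\epsilon\varphi(0,\cdot)$ could be steered
to $\bar w(T)$ by controls of size $O(\epsilon)$, as $\epsilon\downarrow0$.
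Lemma~\ref{lem:stab} would give $\|w-\bar w\|_X=O(\epsilon)$. Since $f$ is
$C^1$, the source \eqref{rem} would be $o(\epsilon)$ in $L^2(Q)$. Testing
with $\varphi$ would yield
$0=\epsilon\|\varphi(0,\cdot)\|_2^2+o(\epsilon)$, which is impossible.
\end{proof}

\section{Comments and open questions}

\subsection{Controlled reference trajectories}

Let $f$ be analytic, and let $\bar w$ be a solution whose control $\bar g$
vanishes on some subinterval of $(0,T)$. On that subinterval $\bar w$ is a
free trajectory. We can join it there and use $\bar g$ before and after. By
Lemma~\ref{lem:stab}, Theorem~\ref{thm:local} therefore remains valid, with
$g-\bar g$ in \eqref{linbound}. We do not know whether it holds for every
bounded $\bar g$.

\subsection{Regularity and growth of the drift function}

Theorem~\ref{thm:counter} excludes controls that obey the linear bound
\eqref{linbound}. It does not exclude larger controls, and it leaves the
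case $f\in C^\infty$ open. The proof of Theorem~\ref{thm:global}(ii) for
polynomials uses large velocities of both signs. For polynomials of
positive even degree, we have proved only the local and large time
statements.

\subsection{Control cost}

The exponent $p$ in \eqref{obs} comes from a chain of discs and has not been
optimized. It would be interesting to know whether the value $p=1$ of the
heat equation holds for all perturbations covered by
Theorem~\ref{thm:abstract}(ii).

\end{document}
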